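# On the optimal regularization and the attainable accuracy in tomography of lossy quantum detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum detector tomography (QDT) with laser light is ill-conditioned, and its regularization is usually justified by the fact that real detectors lose photons. In this paper, we determine the accuracy that this fact allows. For single-mode detectors of efficiency at most $\eta$, reconstructed in dimension $d$ from $N$ coherent pulses, the minimax normalized mean squared error is of order $(d/N)^{1-\eta}$. We give the order for any fixed number of modes, up to constants when $N/d$ is at most a stretched exponential of the photon cutoff. A closed form kernel estimator attains it, also when $\eta$ is unknown, and no estimator or adaptive choice of coherent probes does better. In the informationally incomplete scenario, we find the exponent of the error floor and the number of probe types needed, with the sharp constant. The same power law governs the worst-case input state. A nonclassical source of efficiency $\tau$ raises the exponent to exactly $(1-\eta)/(1-\eta\tau)$.

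## 1 Introduction

Every quantum computation, communication or sensing protocol ends in a measurement, and the measuring device has to be calibrated. Quantum detector tomography (QDT) does this by recording the response of the device to known probe states [1,2]. In optics, the probes are nearly always coherent states.

Inverting coherent-state data is ill-conditioned. For phase-insensitive detectors, Refs. [3,4] introduced a smoothing penalty, on the grounds that photon loss makes a detector smooth. Ref. [5] extended it to phase-sensitive detectors, and observed that it works well at low and moderate efficiency but deteriorates at high efficiency.

Xiao et al. [6] brought kernel-based regularization [7] to QDT and gave a closed form solution for informationally complete (I.C.) and informationally incomplete (I.I.) probes. In fixed dimension and for a fixed kernel, they proved that the mean squared error (MSE) is $O(1/N)$ or tends to a constant. Their best kernel depends on the unknown detector, and they left open the optimal adaptive kernel and the best regularization for the final, physical estimate.

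For arbitrary $n$-outcome detectors and freely chosen non-adaptive probes, worst-case error $\epsilon$ requires $\Theta((d^3+d^2n)/\epsilon^2)$ copies [8]. For coherent probes, Ref. [9] gives stability bounds whose constants grow at least exponentially with the photon number. To our knowledge, no optimal rate was known for the standard experiment, in which a lossy detector is probed with a laser.

In this paper, we find this rate. The detector is an arbitrary measurement on $m$ modes, preceded by loss with transmissivity $\eta$. It is reconstructed on the $d$-dimensional space with at most $K$ photons. Write $L=\ln(N/d)$. The main contributions are as follows.

1. For large $L\le K^{1/4}$, the minimax normalized final MSE is, up to constant factors,
$$\left(dL^{m-1}/N\right)^{1-\eta}.$$
A closed form estimator attains it (Theorems 1 and 2). The exponent persists up to $L=K$ (Remark 3).
2. With $M$ probe types, the error floor is $\exp\{-(1+o(1))\frac{1-\eta}{\eta}(m!M/d)^{1/m}\}$. The optimal rate needs $(1+o(1))\,d(\eta L)^m/m!$ types, far fewer than the $d^2$ of the I.C. scenario (Theorem 3).
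3. A kernel selected from the data attains the optimal rate without knowledge of $\eta$ (Theorem 4).
4. For binary detectors, worst-case error $\epsilon$ costs $d\,\epsilon^{-2/(1-\eta)}$ pulses up to logarithms (Theorem 5). Arbitrary probes from a source of efficiency $\tau$ give the optimal exponent $(1-\eta)/(1-\eta\tau)$ (Theorem 6).

Balancing two Gaussian Fourier multipliers is a familiar step in deconvolution and homodyne tomography [10,11], and the same damping underlies the lower bounds of [12]. The additional work here is to analyze least squares on a finite I.I. design, and to construct large families of hard detectors that remain positive.

This paper is organized as follows. Section 2 formulates the problem and Section 3 defines the estimator. Section 4 characterizes the MSE. Section 5 treats worst-case inputs and nonclassical probes, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $|\cdot|$ the Euclidean norm on $\mathbb C^m=\mathbb R^{2m}$. Coherent states are $|\alpha\rangle$, displacement operators are $D(\xi)$, and $\hat n$ is the total photon number. We fix $m$ and $\eta_0,\varepsilon\in(0,1)$, take $\eta\in[\eta_0,1]$, and put $\vartheta=\varepsilon/(100m)$. Unless stated otherwise, the constants $c,C>0$, those in $\asymp$, and the meaning of "large" depend only on $m,\eta_0,\varepsilon$.

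## 2 Preliminaries and problem formulation

### 2.1 Phase-space functions and lossy detectors

Let $d\mu=\pi^{-m}d^{2m}\alpha$ and $e_\xi(\alpha)=\exp(2\mathrm i\operatorname{Im}\xi\cdot\bar\alpha)$. For $f=\int\hat f(\xi)e_\xi\,d\mu(\xi)$, the operator with Weyl symbol $f$ is $\operatorname{Op}f=\int\hat f(\xi)D(\xi)\,d\mu(\xi)$. The *spectrum* of $f$ is the support of $\hat f$. A bounded operator $A$ is determined by $q_A(\alpha)=\langle\alpha|A|\alpha\rangle$, and [13]
$$\|\operatorname{Op}f\|_F=\|f\|_2=\|\hat f\|_2,\qquad q_{D(\xi)}=e^{-|\xi|^2/2}e_\xi,\qquad D(\beta)(\operatorname{Op}f)D(\beta)=\operatorname{Op}(e_{2\beta}f).\tag{1}$$

Let $\Lambda_\eta$ be the loss channel in the Heisenberg picture, and put $a=(1-\eta)/\eta$. Then
$$q_{\Lambda_\eta B}(\alpha)=q_B(\sqrt\eta\,\alpha),\qquad \Lambda_\eta D(\xi/\sqrt\eta)=e^{-a|\xi|^2/2}D(\xi).\tag{2}$$

A detector is a positive-operator-valued measure (POVM) $P=\{P_i\}_{i=1}^n$ with $n\ge2$. It belongs to $\mathcal D_\eta$ if $P_i=\Lambda_\eta B_i$ for some POVM $\{B_i\}$. Nothing is assumed about $\{B_i\}$. Since losses compose, $\mathcal D_\eta\subset\mathcal D_t$ for $\eta\le t$.

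We use one tail bound repeatedly. Consider a thermal state with at most $\bar n\ge1$ mean photons per mode, displaced by $z$ with $|z|\le(1-\vartheta/2)\sqrt{K'}$. It is a Gaussian mixture of coherent states, so Gaussian and Poisson tail bounds give
$$\Pr(\hat n>K')\le Ce^{-cK'/\bar n}.\tag{3}$$

### 2.2 Problem formulation of QDT

Let $\Pi$ project onto $\hat n\le K$, so that $d=\binom{K+m}{m}\sim K^m/m!$. Define
$$\operatorname{dist}(\hat P,P)^2=\frac1d\sum_{i=1}^n\|\Pi(\hat P_i-P_i)\Pi\|_F^2 .$$
This is at most $2$ for two POVMs. Its expectation is the MSE of [6] divided by $d$.

**Problem 1.** Find $\mathcal R_\eta(N)=\inf\sup_{P\in\mathcal D_\eta}\mathbb E\operatorname{dist}(\hat P,P)^2$. The infimum is over all estimators and all randomized, adaptive choices of $N$ coherent probes of any energy. Find also $\mathcal R_\eta(N,M)$, for which the probes come from a set of $M$ coherent states chosen in advance.

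**Assumption 1.** $L=\ln(N/d)$ is large and $L\le K^{1/4}$.

We write $r=dL^{m-1}/N$. The proofs use a frequency cutoff $s\le K^{3/10}$. A quantity is *negligible* if it is at most $K^Ce^{Cs-K^{1/3}}$. For large $K$, it is then below any fixed power of $e^{-s}/K$.

## 3 Regularization in QDT

### 3.1 Probe states and resource distribution

We use multi-coset sampling, a standard way to approach Landau's density [14,15].

**Lemma 1.** There is a periodic set $\Gamma\subset\mathbb C^m$ with at most $(1+\vartheta)/m!$ points per unit of $\mu$ such that, for $\Gamma_\sigma=\Gamma/\sqrt\sigma$,
$$\sigma^{-m}\sum_{\gamma\in\Gamma_\sigma}|f(\gamma)|^2\le C\int\Big(1+\frac{|\xi|^2}{\sigma}\Big)^{m+1}|\hat f|^2d\mu.\tag{4}$$
If the spectrum of $f\in L^2$ lies in $|\xi|^2\le\sigma$, the left side is at least $c\|f\|_2^2$.

*Proof.* By scaling, take $\sigma=1$. The unit ball has measure $1/m!$. Cover it by $k$ cubes $h\nu+[0,h)^{2m}$, $\nu\in\mathbb Z^{2m}$, of total measure at most $(1+\vartheta)/m!$. Characters are linearly independent, so there are $z_1,\dots,z_k$ for which $[e_{h\nu}(z_l)]$ is invertible.

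Let $\Gamma=\bigcup_l(z_l+(\pi/h)\mathbb Z^{2m})$. Its density equals the total measure of the cubes. The values of $f$ on the $l$-th coset are the Fourier coefficients on $[0,h)^{2m}$ of
$$e_\xi(z_l)\sum_\nu e_{h\nu}(z_l)\hat f(\xi+h\nu).$$
Parseval's identity and invertibility give the lower bound. Inequality (4) is the local Sobolev embedding, summed over a separated set. ∎

The probes $\alpha_1,\dots,\alpha_M$ are the points of $\Gamma_\sigma$ with $|\alpha|\le(1+3\vartheta)\sqrt K$. For large $K$ and $\sigma\ge1$,
$$M\le(1+\varepsilon/2)\,d\sigma^m/m!.\tag{5}$$
Each probe is used $N_j=\lfloor N/M\rfloor$ times. The observed frequency of outcome $i$ is $\hat p_{ij}$.

### 3.2 The loss kernel

We penalize the detector *behind* the loss. For each $i$, minimize
$$\sigma^{-m}\sum_j\big(\hat p_{ij}-q_{\Lambda_\eta B}(\alpha_j)\big)^2+\lambda\|B\|_F^2$$
over Hermitian $B$, and put $\hat E_i=\Pi(\Lambda_\eta B)\Pi$. In the language of [6], the kernel is proportional to $\Lambda_\eta\Lambda_\eta^*$, and $\eta=1$ is Tikhonov regularization. The solution is
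$$\hat E_i=\sum_j\big[(S+\sigma^m\lambda I)^{-1}\hat p_i\big]_j\;\Pi D(\alpha_j)(1-\eta)^{\hat n}D(\alpha_j)^\dagger\Pi,\qquad S_{jk}=e^{-\eta|\alpha_j-\alpha_k|^2}.\tag{6}$$

The final estimate $\hat P$ is the Frobenius projection of $\hat E$ onto the convex set of POVMs on the range of $\Pi$. This projection cannot increase the error.

## 4 Characterizing the MSE of QDT with regularization

### 4.1 On the MSE scaling

**Theorem 1.** Under Assumption 1, let $s$ be large with $s\le\eta\ln(1/r)$. Take $s+1\le\sigma\le L+1$ and $\lambda=e^{-s/\eta}$. Then, for every $n$ and every $P\in\mathcal D_\eta$,
$$\mathbb E\operatorname{dist}(\hat P,P)^2\le\mathbb E\operatorname{dist}(\hat E,P)^2\le Ce^{-as}.$$
In particular, $\lambda=r$ and $\sigma=s+1$ give MSE at most $Cr^{1-\eta}$ with $M\le(1+\varepsilon)d(\eta L)^m/m!$ probe types.

*Proof.* We carry an extra parameter $v$, which equals $1$ until Section 5.2. For a Hilbert–Schmidt operator $B$, let $w_B$ be the Weyl symbol of $\Lambda_\eta B$. By (1) and (2),
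$$B\mapsto\eta^{m/2}e^{a|\xi|^2/2}\hat w_B\quad\text{is unitary onto }L^2(\mu).\tag{7}$$
Define $f_B$ by $\hat f_B=e^{-v|\xi|^2/2}\hat w_B$, and set
$$TB=\Pi(\Lambda_\eta B)\Pi,\qquad \Phi B=\sigma^{-m/2}(f_B(\alpha_j))_j,\qquad G=(\Phi^*\Phi+\lambda)^{-1},\qquad W=TG\Phi^*.$$
For $v=1$ we have $f_B=q_{\Lambda_\eta B}$ and $\hat E_i=W(\sigma^{-m/2}\hat p_i)$.

**Lemma 2.** Let $0<v_0\le v\le1$, let $s$ be large, $s+1\le\sigma\le K^{3/10}$, and $\lambda=e^{-(a+v)s}$. With constants that may depend on $v_0$,
$$\|T-W\Phi\|^2\le Ce^{-as},\qquad\|W\|^2\le Ce^{vs},\qquad\|W\|_F^2\le Cds^{m-1}e^{vs}.$$

*Proof of Lemma 2.*

*Step 1: high frequencies.* Let $H$ be the orthogonal projector that keeps the frequencies $|\xi|^2>s$ in (7). Then (4), (5) and (7) give
$$\|TH\|^2\le Ce^{-as},\qquad\|\Phi H\|^2\le C\lambda,\qquad\|\Phi\|_F^2\le Cd,$$
$$\|\Phi H\|_F^2=\frac{M}{(\sigma\eta)^m}\int_{|\xi|^2>s}e^{-(a+v)|\xi|^2}d\mu\le Cds^{m-1}\lambda .$$

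*Step 2: localization of $\Pi$.* Let $\mathcal O=\{|\alpha|\le(1+\vartheta)\sqrt K\}$, and let $X=\Pi X\Pi$ have Weyl symbol $w$. For a unit vector $u$, put $x_u=u\cdot\hat a^\dagger+\bar u\cdot\hat a$, where $\hat a$ is the vector of annihilation operators. Analytic continuation in (1) shows that $e^{x_u/2}Xe^{x_u/2}$ has symbol $e^{2\operatorname{Re}u\cdot\bar\alpha}w$. Moreover,
$$\|e^{x_u/2}\Pi\|^2=e^{1/2}\|e^{\bar u\cdot\hat a}\Pi\|^2\le e^{1/2+2\sqrt K}.$$
Choose finitely many $u$ such that $\max_u\operatorname{Re}u\cdot\bar\alpha\ge(1+\vartheta/2)\sqrt K$ outside $\mathcal O$. Then $\|1_{\mathcal O^c}w\|_2\le Ce^{-\vartheta\sqrt K}\|X\|_F$. By duality,
$$\|\Pi\operatorname{Op}(1_{\mathcal O^c}g)\Pi\|_F\le Ce^{-\vartheta\sqrt K}\|g\|_2\quad\text{for all }g.\tag{8}$$

*Step 3: a band-limited window.* Put $p=\lceil K^{1/3}\rceil$ and $\ell=\vartheta\sqrt K/(e\sqrt{2m})$. Let $\varphi$ be the indicator of $|\alpha|\le(1+2\vartheta)\sqrt K$ convolved with the probability density proportional to $\prod_{l=1}^{2m}\operatorname{sinc}(x_l/\ell)^{2p}$.

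Then $0\le\varphi\le1$, and its spectrum lies in $|\xi|\le CK^{-1/6}$. The normalizing constant of the density is at most $Cp^m\ell^{-2m}$, and $|\operatorname{sinc}(x+\mathrm iy)|\le e^{|y|}\min(1,1/|x|)$. Hence the entire extension of $\varphi$ from $\mathbb R^{2m}$ satisfies
$$|1-\varphi(x+\mathrm iy)|\le e^{|y|-p}\quad(x\in\mathcal O),\qquad\varphi(x)\le e^{-p}\quad(|x|\ge(1+3\vartheta)\sqrt K).\tag{9}$$

Write $f=f_{(I-H)B}$ and $JB=\varphi f$. The spectrum of $JB$ lies in $|\xi|^2\le s+1$, because $\sqrt sK^{-1/6}\to0$. Apply the lower bound of Lemma 1 to $JB$. The points of $\Gamma_\sigma$ that are not probes contribute negligibly, by (4) and (9). With Step 1, this gives
$$\|JB\|_2^2\le C\big(|\Phi B|^2+\lambda\|B\|_F^2\big),\quad\text{that is,}\quad\|JG^{1/2}\|\le C.\tag{10}$$

*Step 4: factorization.* Let $U$ be the Fourier multiplier $e^{v|\xi|^2/2}1_{|\xi|^2\le s+1}$, and put $Zg=\Pi\operatorname{Op}(1_{\mathcal O}Ug)\Pi$. Then
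$$\|Z\|^2\le Ce^{vs},\qquad\|Z\|_F^2\le\mu(\mathcal O)\int_{|\xi|^2\le s+1}e^{v|\xi|^2}d\mu\le Cds^{m-1}e^{vs}.$$
Since $Uf=w_{(I-H)B}$, we have $T=ZJ+R+TH$, where
$$RB=\Pi\operatorname{Op}\big(1_{\mathcal O^c}Uf+1_{\mathcal O}U((1-\varphi)f)\big)\Pi .$$
The first term is controlled by (8).

For the second, let $y$ be a centered real Gaussian vector of covariance $(v/4)I_{2m}$. If the spectrum of $g$ lies in $|\xi|^2\le s+1$, then $Ug(x)=\mathbb E\,g(x+\mathrm iy)$. Also $\|f(\cdot+\mathrm iy)\|_2\le e^{2\sqrt s|y|}\|f\|_2$. By (9), the second term has norm at most $e^{Cs-p}\|f\|_2$. Thus $\|R\|$ is negligible.

*Step 5: conclusion.* Since $\|G\|\le1/\lambda$, the factorization and (10) give $\|TG^{1/2}\|^2\le Ce^{vs}$. The first two claims follow from $T-W\Phi=\lambda TG$ and $\|G^{1/2}\Phi^*\|\le1$. Finally, $G\Phi^*=\Phi^*(\Phi\Phi^*+\lambda)^{-1}$ gives
$$\|W\|_F\le C\|Z\|_F+\lambda^{-1}\|R\|\,\|\Phi\|_F+\lambda^{-1}\|TH\|\,\|\Phi H\|_F\le C(ds^{m-1}e^{vs})^{1/2}.\qquad∎$$

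We return to the theorem. Let $\Pi'$ project onto $\hat n\le4K$, and put $B_i'=\Pi'B_i\Pi'$. Loss does not create photons, so $TB_i'=\Pi P_i\Pi$. Also
$$\sum_i\|B'_i\|_F^2\le\operatorname{Tr}\Pi'\le Cd.$$
For any state $\rho$,
$$\sum_i|\operatorname{Tr}\rho(B_i-B_i')|\le\|\rho-\Pi'\rho\Pi'\|_1\le2\sqrt{\operatorname{Tr}\rho(I-\Pi')}.$$
By (3), replacing $B_i$ with $B_i'$ changes the means of the data negligibly, even after summing over $i$. The normalized squared bias is therefore at most $Ce^{-as}$.

Different probes give independent data, and $\sigma^{-m}\sum_i\operatorname{Var}\hat p_{ij}\le\sigma^{-m}/N_j\le Cd/N$. The normalized variance is therefore at most
$$C\|W\|_F^2/N\le Cre^s\le Ce^{-as}.\qquad∎$$

**Remark 1.** Here $M\le Cd^{5/4}$. The probes are therefore I.I., and their number per dimension grows only as $L^m$.

### 4.2 On the best regularization

We now show that no estimator improves on (6) by more than a constant. The proof also covers nonclassical light. For $0<\tau<1$, a *$\tau$-probe* is a state $\Lambda_\tau^*\varrho$ with $\varrho$ arbitrary, following the notion of source efficiency in [16]. A *$0$-probe* is a coherent state. Let $\mathcal R^\tau_\eta(N)$ be the minimax MSE with $\tau$-probes. Constants may now depend on $\tau$.

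**Theorem 2.** Under Assumption 1, for $0\le\tau<1$,
$$\mathcal R_\eta^\tau(N)\ge c\,r^{(1-\eta)/(1-\eta\tau)}.$$
Consequently,
$$\mathcal R_\eta(N)\asymp\left(dL^{m-1}/N\right)^{1-\eta}.$$

*Proof.* We construct binary detectors, padded with zero elements if $n>2$. For large $s\le K^{3/10}$, put
$$\delta=s^{-2},\quad\delta'=\frac{2\delta}{2-\delta},\quad\eta'=\eta-\delta,\quad h=(1-\delta/2)(1+\vartheta)\pi\sqrt{\delta'},$$
$$\mathcal B=\{b\in\delta'^{-1/2}\mathbb Z^{2m}:|b|\le(1-\vartheta)\sqrt K\}.$$
Thus $h\asymp1/s$ and $|\mathcal B|\asymp d\delta^m$. Let $F=-F$ be a subset of $h\mathbb Z^{2m}\cap\{|\zeta|^2\le s+1\}$, and put $\mathcal N=|\mathcal B||F|$.

Let $A_{b\zeta}$ be the operator with $q_{A_{b\zeta}}(\alpha)=e^{-\delta|\alpha-b|^2}e_\zeta(\alpha)$. Evaluation on coherent states shows that, up to a phase,
$$A_{b\zeta}=e^{|\zeta|^2/(2-\delta)}D(b+\beta)(1-\delta)^{\hat n}D(b-\beta)^\dagger,\qquad\beta=\zeta/(2-\delta).\tag{11}$$

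For $\theta\in\mathbb R^{\mathcal B\times F}$, put $z_{b\zeta}=\frac12[(1-\mathrm i)\theta_{b,\zeta}+(1+\mathrm i)\theta_{b,-\zeta}]$. This change of coordinates is unitary, and $z_{b,-\zeta}=\bar z_{b\zeta}$. With $U_\zeta=D(\zeta/\sqrt{\eta'})$, define the Hermitian operators
$$Y(\theta_b)=|F|^{-1/2}\sum_\zeta z_{b\zeta}U_\zeta,\qquad\Delta_\theta=|F|^{-1/2}\sum_{b,\zeta}z_{b\zeta}\,e^{-|\zeta|^2/2\eta'}A_{b\zeta}.$$
By Cauchy–Schwarz, $\|Y(\theta_b)\|\le|\theta_b|$.

**Lemma 3.**

(a) $\Delta_\theta=\Lambda_\eta B_\theta$ with $B_\theta$ Hermitian and $\|B_\theta\|\le C_0\max_b\|Y(\theta_b)\|$.

(b) $d^{-1}\|\Pi\Delta_\theta\Pi\|_F^2\ge ce^{-as}|\theta|^2/\mathcal N$.

(c) If $F\subset\{|\zeta|^2\ge s\}$ and $\rho$ is a $\tau$-probe, then $|\nabla_\theta\operatorname{Tr}\rho\Delta_\theta|^2\le Ce^{-(1/\eta-\tau)s}$.

*Proof of Lemma 3.* (a) Let $E_b=|\sqrt\delta b\rangle\langle\sqrt\delta b|$. The points $\sqrt\delta b$ are $1/2$-separated, so the Schur test on their Gram matrix gives $\sum_bE_b\le C_0I$. Let $V_t$ be the beam-splitter isometry $|\alpha\rangle\mapsto|\sqrt t\alpha\rangle|\sqrt{1-t}\alpha\rangle$. Take
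$$B_\theta=V_{\delta/\eta}^\dagger\Big(\sum_bE_b\otimes Y(\theta_b)\Big)V_{\delta/\eta}.$$
It satisfies the norm bound, and $\Lambda_\eta B_\theta$ and $\Delta_\theta$ agree on coherent states.

(b) By (1) and (11), the Weyl symbol of $A_{b\zeta}$ is a phase times
$$(1-\delta/2)^{-m}e^{|\zeta|^2/(2-\delta)}e^{-\delta'|\alpha-b|^2}e_{2\beta}(\alpha).$$
We use the following theorem [17]: for $\vartheta>0$, the functions $e^{-(x-j)^2}e^{2\pi\mathrm i(1+\vartheta)kx}$, $j,k\in\mathbb Z$, form a Riesz sequence in $L^2(\mathbb R)$. In the variable $\sqrt{\delta'}\alpha$, our symbols are multiples of tensor products of these functions. Hence
$$\|\Delta_\theta\|_F^2\ge\frac{c\delta^{-m}}{|F|}\sum_{b,\zeta}|z_{b\zeta}|^2e^{-(1/\eta'-1)|\zeta|^2}\ge\frac{c\,d}{\mathcal N}e^{-as}|\theta|^2.$$

In (11), $|b\pm\beta|\le(1-\vartheta/2)\sqrt K$. Also $(1-\delta)^{2\hat n}$ is at most $\delta^{-m}$ times a thermal state with $\bar n\le1/\delta$. Since $\delta K\ge K^{2/5}$, (3) shows that $\|A_{b\zeta}-\Pi A_{b\zeta}\Pi\|_F$ is negligible. As $\mathcal N\le K^C$, the bound survives compression by $\Pi$.

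(c) The squared gradient equals $|F|^{-1}\sum_{b,\zeta}e^{-|\zeta|^2/\eta'}|\operatorname{Tr}\rho A_{b\zeta}|^2$. It suffices to prove
$$\sum_b|\operatorname{Tr}\rho A_{b\zeta}|\le Ce^{\tau s/2}.$$
For coherent $\rho$, this follows from $\sum_bE_b\le C_0I$. Otherwise, put $\zeta'=\zeta\sqrt{\tau/(1-\tau\delta)}$, so that $|\zeta'|^2\le\tau s+C$. Evaluation on coherent states gives
$$\Lambda_\tau A_{b\zeta}=e^{|\zeta'|^2/2}V_{\tau\delta}^\dagger(E_b\otimes D(\zeta'))V_{\tau\delta}.$$
In any state, $|\langle E_b\otimes D(\zeta')\rangle|\le\langle E_b\otimes I\rangle$. Summing over $b$ proves the claim. ∎

Now let $F$ consist of all points of $h\mathbb Z^{2m}$ in the shell $s\le|\zeta|^2\le s+1$. Then $\mathcal N\asymp ds^{m-1}$. To keep the detectors positive, we need a norm bound with no logarithmic loss. It holds because displacements on this shell are far from commuting.

**Lemma 4.** If $g\in\mathbb R^F$ is standard Gaussian, then $\mathbb E\|Y(g)\|\le C_1$.

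*Proof of Lemma 4.* Write $Y(g)=\sum_\zeta g_\zeta X_\zeta$. The Hermitian operators $X_\zeta$ are obtained from $|F|^{-1/2}U_\zeta$ by a unitary matrix. Hence $\sum X_\zeta^2=I$, and
$$\varkappa\triangleq\Big\|\sum_{\zeta,\zeta'}|\zeta\rangle\langle\zeta'|\otimes X_{\zeta'}X_\zeta\Big\|=\frac1{|F|}\Big\|\sum_{\zeta,\zeta'}|\zeta\rangle\langle\zeta'|\otimes U_{\zeta'}^\dagger U_\zeta\Big\|.$$

*Step 1: moments.* We claim that
$$\|\mathbb E\,Y(g)^{2p}\|\le4^p(1+p\varkappa)^p.\tag{12}$$
Bounds of this kind are obtained by Fock-space methods in [18]. We include the short argument.

Realize $g_\zeta=\mathsf a_\zeta+\mathsf a_\zeta^\dagger$ on an auxiliary bosonic Fock space, and put $\mathsf Z=\sum\mathsf a_\zeta\otimes X_\zeta$. On the $k$-particle sector, $\mathsf Z^\dagger\mathsf Z$ is the restriction of $\sum_{l\le k}\mathsf V_l\mathsf V_l^\dagger$ to symmetric tensors. Here $\mathsf V_l=\sum_\zeta|\zeta\rangle_l\otimes X_\zeta$ is an isometry that adds register $l$.

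For $l\ne l'$ we have $\|\mathsf V_l^\dagger\mathsf V_{l'}\|=\varkappa$. So the sum, whose norm equals that of $[\mathsf V_l^\dagger\mathsf V_{l'}]$, has norm at most $1+k\varkappa$. The vacuum expectation of $(\mathsf Z+\mathsf Z^\dagger)^{2p}$ contains at most $4^p$ words, and each contributing word stays in the sectors $k\le p$. This proves (12).

*Step 2: $\varkappa$ is small.* The Weyl relation gives $U_{\zeta'}^\dagger U_\zeta=e_\zeta(\zeta'/\eta')U_\zeta U_{\zeta'}^\dagger$. After conjugation by $\operatorname{diag}(U_\zeta)$, we find that $|F|\varkappa$ is the norm of the scalar matrix $[e_\zeta(\zeta'/\eta')]$. Put $\nu(x)=|F|^{-1}\sum_\zeta e_\zeta(x)$. The Schur test on the Gram matrix gives
$$\varkappa^2\le\max_{\zeta'}|F|^{-1}\sum_{\zeta''}|\nu((\zeta''-\zeta')/\eta')|.$$

For $|x|\le C\sqrt s$, replacing $F$ by the full shell changes $\nu(x)$ by $O(h\sqrt s)=O(s^{-1/2})$. Indeed, this bounds both the variation of the phase over a lattice cell and the relative volume of the boundary cells. The Fourier transform of the uniform measure on a sphere of radius about $\sqrt s$ is $O((\sqrt s|x|)^{-1/2})$.

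Therefore $|\nu(x)|\le Cs^{-1/4}$ for $1\le|x|\le C\sqrt s$. Only a fraction $O(s^{-1/2})$ of $F$ lies within distance $1$ of $\zeta'$. Hence $\varkappa\le Cs^{-1/8}$.

*Step 3: from moments to the norm.* Expand $Y(g)^p=\sum y_\zeta U_\zeta$. There are at most $(Cp^2s^3)^m$ terms, so
$$\|Y(g)\|^{2p}\le(Cp^2s^3)^m\sum|y_\zeta|^2.$$
The last sum is the coefficient of $I$ in $Y(g)^{2p}$. For any finite combination $A$ of displacements, the coefficient of $I$ is the mean of $q_A$ over large balls, and so it is at most $\|A\|$. Thus (12) bounds $\mathbb E\sum|y_\zeta|^2$. Taking $p=\lceil\ln s\rceil$ proves the lemma. ∎

To finish the theorem, choose $s$ by $e^{-(1/\eta-\tau)s}=r$. Then $s\asymp L$ and $Nr\asymp\mathcal N$.

Let $\chi(t)=\min\{1,(2C_1+1-t)_+\}$. Draw the $\theta_b$ independently, with density proportional to $\chi(\|Y(\theta_b)\|)^2$ times the standard Gaussian density. The normalizer is at least $1/2$ by Lemma 4, and $\chi(\|Y(\cdot)\|)$ is $1$-Lipschitz. The joint prior $\pi$ therefore has compact support and satisfies
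$$\int|\nabla\pi|^2/\pi\le C\mathcal N.$$

Take $P_1=I/2+c_0\Delta_\theta$ and $P_2=I-P_1$, with $c_0^{-1}=4C_0(2C_1+1)$. By Lemma 3(a), this detector belongs to $\mathcal D_\eta$ and has outcome probabilities in $[1/4,3/4]$.

The scores of successive pulses are martingale differences. By Lemma 3(c), the Fisher information $\mathcal I(\theta)$ of any adaptive protocol has trace at most $CNr\le C\mathcal N$. The van Trees inequality [19] now gives, for every estimator,
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{\mathcal N^2}{\mathbb E\operatorname{Tr}\mathcal I(\theta)+\int|\nabla\pi|^2/\pi}\ge c\mathcal N.$$

Given $\hat P_1$, define $\hat\theta$ by orthogonal projection onto the affine space $\{\Pi(I/2+c_0\Delta_\theta)\Pi\}$. By Lemma 3(b), the MSE is at least $ce^{-as}=cr^{(1-\eta)/(1-\eta\tau)}$. ∎

**Remark 2.** The constants are uniform up to $\eta=1$, where the MSE stays bounded below throughout the range of Assumption 1. Thus the deterioration at high efficiency reported in [5] cannot be removed, in the minimax sense, by a better regularization.

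**Remark 3.** For fixed $n$ and $\eta<1$, and for large $K$, one has $\mathcal R_\eta(N)=(d/N)^{1-\eta}L^{O(1)}$ also when $K^{1/4}\le L\le K$. The upper bound follows from Theorem 5 below.

For the lower bound, take $|\zeta|^2=\eta\ln N$ and
$$P_1^\pm=I/2\pm\tfrac18N^{-(1-\eta)/2}(D(\zeta)+D(-\zeta)).$$
By (2), both define detectors in $\mathcal D_\eta$. Their coherent-state probabilities are within $N^{-1/2}/4$ of $1/2$, so $N$ pulses give bounded relative entropy. Also $\langle\zeta/2|D(\zeta)+D(-\zeta)|{-\zeta/2}\rangle\ge1$, and $|\zeta/2|^2\le K/2$. By (3) and the two-point bound, the MSE is at least $cN^{-(1-\eta)}/d$, where $d\le CL^{4m}$.

### 4.3 On the error floor in the I.I. scenario

**Theorem 3.** Let $s_M=(m!M/d)^{1/m}$ be large, with $s_M\le K^{1/4}$. For every $N$, and even with exact probabilities,
$$\mathcal R_\eta(N,M)\ge c\,s_M^{-3m}e^{-(1+\varepsilon)as_M}.$$
Under Assumption 1,
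$$\mathcal R_\eta(N,M)\le C\max\{r^{1-\eta},\,e^{-(1-\varepsilon)as_M}\}.$$

*Proof.* For the upper bound, apply Theorem 1 with $s=\min\{\eta\ln(1/r),(1-\varepsilon)s_M\}$ and $\sigma=s+1$. By (5), at most $M$ types are used.

For the lower bound, take $s=(1+\varepsilon)s_M$ and $F=h\mathbb Z^{2m}\cap\{|\zeta|^2\le s\}$ in Lemma 3. Counting lattice points gives $|F|\le Cs^{3m}$ and
$$\mathcal N=(1+o(1))\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^{2m}\frac{ds^m}{m!}\ge(1+\varepsilon/2)M.$$

Fix any $M$ probes. The equations $q_{\Delta_\theta}(\alpha_j)=0$ define a real subspace of dimension at least $\mathcal N-M\ge c\mathcal N$. A vertex $\theta$ of its intersection with $[-1,1]^{\mathcal N}$ has at least that many coordinates equal to $\pm1$. Hence $|\theta|^2\ge c\mathcal N$ and $\|Y(\theta_b)\|\le|F|^{1/2}$.

By Lemma 3(a), the binary detectors with
$$P_1=I/2\pm\Delta_\theta/(2C_0|F|^{1/2})$$
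belong to $\mathcal D_\eta$. They produce identically distributed data. By Lemma 3(b), their squared distance is at least $ce^{-as}/|F|$. ∎

**Remark 4.** For fixed $\eta<1$, the optimal rate is attained with $(1+o(1))d(\eta L)^m/m!$ probe types, and is not attained with a fixed fraction fewer. Theorem 3 also quantifies, over $\mathcal D_\eta$, the constant error that appears in the dichotomy of [6].

### 4.4 Adaptive regularization

We select the kernel by Lepski's method [20]. Use the probes with $\sigma=L+1$. For each $t$ in the grid $\{1,1-1/L,1-2/L,\dots\}\cap[\eta_0,1]$, let $\hat P^{(t)}$ be the final estimate with kernel parameter $t$ and $\lambda=r$. Let $\hat t$ be the smallest grid point $t$ such that
$$\operatorname{dist}(\hat P^{(t)},\hat P^{(t')})\le2C_2r^{(1-t')/2}\quad\text{for all grid points }t'\ge t.$$

**Theorem 4.** There is a constant $C_2$ such that, under Assumption 1, for all $\eta\in[\eta_0,1]$, all $n$ and all $P\in\mathcal D_\eta$,
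$$\mathbb E\operatorname{dist}(\hat P^{(\hat t)},P)^2\le Cr^{1-\eta}.$$

*Proof.* Let $t\ge\eta$, so that $P\in\mathcal D_t$. Encode each outcome as a standard basis vector of $\mathbb R^n$. Then $\operatorname{dist}(\hat E^{(t)},P)$ is a convex function of these independent vectors. Its median is at most $Cr^{(1-t)/2}$ by Theorem 1. By Lemma 2, its Lipschitz constant is at most
$$\|W\|(d\sigma^mN_j)^{-1/2}\le C(r^{1-t}/d)^{1/2}.$$

Talagrand's convex distance inequality [21] implies the following. A convex $1$-Lipschitz function of independent vectors, each confined to a set of diameter $\sqrt2$, exceeds its median by $x$ with probability at most $2e^{-x^2/8}$.

Thus, for large $C_2$, the bounds $\operatorname{dist}(\hat P^{(t)},P)\le C_2r^{(1-t)/2}$ hold at all grid points $t\ge\eta$, except with probability $2(L+1)e^{-d}\le r$.

Let $t^*$ be the smallest such grid point. On the good event, $t^*$ passes the test, so $\hat t\le t^*$. The triangle inequality bounds the error by $3C_2r^{(1-t^*)/2}$, and $r^{1-t^*}\le e\,r^{1-\eta}$. On the bad event, the squared error is at most $2$. ∎

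## 5 Worst-case inputs and nonclassical probes

### 5.1 Worst-case input states

The largest total variation distance between the outcomes of $P$ and $P'$, over all states with at most $K$ photons, is
$$d_{\rm op}(P,P')=\max_{\mathcal S\subset\{1,\dots,n\}}\Big\|\Pi\sum_{i\in\mathcal S}(P_i-P_i')\Pi\Big\|.$$
The next result does not need Assumption 1. Its constants depend on $m$ and $\eta$.

Let $\ell=\lceil\ln N\rceil$ and $R^2=2(K+m+\ell)$. Distribute the pulses equally over the points of $(2e\ell)^{-1}\mathbb Z^{2m}$ with $|\alpha|\le R+\ell+2m$. Their number is $M\le Cd\ell^{4m}$. Say that a detector *fits* if, at every probe, its outcome distribution is within $\epsilon=\sqrt{M(n+2\ell)/N}$ of the observed one in total variation.

**Theorem 5.** Let $\eta<1$, $K\ge1$, $N\ge3$ and $P\in\mathcal D_\eta$. With probability at least $1-1/N$, the detector $P$ fits, and every $P'\in\mathcal D_\eta$ that fits satisfies
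$$d_{\rm op}(P,P')\le C(\ln N)^C(nd/N)^{(1-\eta)/2}.$$

*Proof.* We may assume $\epsilon<1$, since otherwise the claim is trivial. Hoeffding's inequality and a union bound over probes and subsets show that $P$ fits with the stated probability. Let $A=\sum_{i\in\mathcal S}(P_i-P'_i)$. Then $A=\Lambda_\eta B$ with $\|B\|\le1$, and $|q_A|\le2\epsilon$ at the probes.

For $x\in\mathbb C^m$ and a unit vector $u$, the function
$$f(z)=\frac{\langle x+\bar zu|A|x+zu\rangle}{\langle x+\bar zu|x+zu\rangle}$$
is entire and equals $q_A(x+zu)$ for real $z$. By analytic continuation of (2), the ratio is unchanged if $A$ is replaced by $B$ and both amplitudes are multiplied by $\sqrt\eta$. Hence
$$|f(z)|\le e^{2\eta(\operatorname{Im}z)^2}.\tag{13}$$

First we pass from the lattice to the ball. By (13), $|f^{(k)}|\le e^2k!$ on the real line. Lagrange interpolation from the $2\ell$ nearest nodes on a coordinate line therefore has error at most $e^2(2e)^{-2\ell}\le\epsilon$. Each Lagrange basis polynomial is at most $\ell$ in modulus on the central interval. Treating the $2m$ coordinates in turn gives
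$$|q_A(\alpha)|\le\epsilon_1\triangleq C\ell^{4m}\epsilon\qquad(|\alpha|\le R+\ell).$$
We may assume $\epsilon_1<1$. Put $\ell_1=\ln(1/\epsilon_1)\le\ell$.

Next, let $|x|\le R$ and $y_0^2=\ell_1/(2\eta)$. The function $f(z)e^{-z^2/\ell}$ is bounded by $e^{-\ell_1}$ on the real line and by $Ce^{\ell_1}$ on $\operatorname{Im}z=y_0$. The three-lines theorem gives, for $0\le y\le y_0$,
$$e^{-2y^2}|f(\mathrm iy)|\le Ce^{-\ell_1+2\ell_1y/y_0-2y^2}\le C\epsilon_1^{1-\eta}.$$
For $y\ge y_0$, the same bound follows from (13). The left side equals $|\langle x-\mathrm iyu|A|x+\mathrm iyu\rangle|$. Therefore
$$|\langle\alpha|A|\beta\rangle|\le\min\{C\epsilon_1^{1-\eta},\,e^{-(1-\eta)|\alpha-\beta|^2/2}\}\qquad(|\alpha|,|\beta|\le R).$$

Finally, let $O=\int_{|\alpha|\le R}|\alpha\rangle\langle\alpha|\,d\mu$. The Schur test gives $\|OAO\|\le C\ell^m\epsilon_1^{1-\eta}$. On $k$-photon states, $I-O$ acts as the probability that a $\mathrm{Gamma}(k+m)$ variable exceeds $R^2$. For $k\le K$ this is at most $2^{k+m}e^{-R^2/2}\le e^{-\ell}$. Hence $\|\Pi A\Pi\|\le\|OAO\|+2e^{-\ell}$. ∎

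**Remark 5.** For binary detectors, $d_{\rm op}^2\ge\operatorname{dist}^2/2$. So, under Assumption 1, Theorem 2 shows that the root mean square of $d_{\rm op}$ cannot be improved beyond logarithms. The resource number is linear in $d$, compared with the cubic dependence for unrestricted detectors in [8].

### 5.2 Nonclassical probe states

**Theorem 6.** Under Assumption 1, for fixed $0<\tau<1$ and $\kappa=(1-\eta)/(1-\eta\tau)$,
$$c\,r^\kappa\le\mathcal R_\eta^\tau(N)\le CL^{2m}r^\kappa.$$

*Proof.* The lower bound is Theorem 2. For the upper bound, choose $s$ by $e^{-(1/\eta-\tau)s}=r$. Put $\sigma=s+1$ and $x=(L-1)/(L+1)$.

For a pulse at the design point $\alpha_j$, draw a Fock state with $k$ photons in total from the thermal distribution $(1-x)^mx^{\hat n}$. Displace it by $\alpha_j/\sqrt\tau$ and send it through the source loss. Record its outcome with weight $(-1)^kL^m$.

The weighted average of the Fock states is $(1+x)^m(-x)^{\hat n}$, whose characteristic function is $e^{-|\xi|^2/2L}$. Hence the weighted average probe $\tilde\rho_j$ satisfies
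$$\operatorname{Tr}\tilde\rho_jD(\xi)=e^{-v|\xi|^2/2}e_\xi(\alpha_j),\qquad v=1-\tau+\tau/L.$$
Thus $\operatorname{Tr}\tilde\rho_j\Lambda_\eta B=f_B(\alpha_j)$ in the notation of Lemma 2. Apply the map $W$ of that lemma to the weighted frequencies, scaled by $\sigma^{-m/2}$.

The proof of Theorem 1 changes in two places. The variances are multiplied by at most $L^{2m}$. The error from replacing $B_i$ with $B_i'$ is at most $CL^me^{-cK/L}$ by (3), which is still negligible. Since $e^{vs}\le Ce^{(1-\tau)s}$, the MSE is at most
$$C\big(e^{-as}+L^{2m}re^{vs}\big)\le CL^{2m}r^\kappa.\qquad∎$$

## 6 Conclusion

In this paper, we have determined the minimax accuracy of QDT for lossy detectors probed with coherent states. The MSE follows a power law whose exponent is the loss $1-\eta$. The loss kernel attains it in closed form with an asymptotically minimal number of probe types, and the kernel can be selected from the data. This answers, in the minimax sense over $\mathcal D_\eta$, the questions of [6] on the best regularization for the final MSE and on the adaptive kernel.

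The results hold for a fixed number of modes, and the constants have not been optimized. Individual detectors and smaller classes, such as phase-insensitive detectors, may be estimated faster. The exact leading constant of $\mathcal R_\eta(N)$ remains open.
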